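# Weight decay learns distinct features at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the diversity of features affects the generalization of two-layer ReLU networks trained with the least squares loss and weight decay. Suppose that the target has $M$ features in dimension $D$, at pairwise distance at least $\Delta$. From $N$ samples with noise level $\sigma$, a network of any width that minimizes the training objective has excess risk $\sigma^2MD/(N\Delta^3)$, up to logarithms and a term of order $N^{-3}$. For constant $\Delta$ this is the optimal parametric rate. The factor $\Delta^{-3}$ is necessary whenever the penalty is above the noise level. Without noise and biases, we prove that minimum-norm interpolation recovers every target with distinct features exactly. For orthogonal features, the worst-case sample size needed for this is $M^{3/2}D$ up to logarithms, which exceeds the number of parameters.

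## 1 Introduction

Neural networks are usually given far more hidden units than the task requires, and only a penalty on the weights limits their capacity. Consider a two-layer network
$$f(x)=a_0+\sum_j a_j\,(w_j\cdot x+b_j)_+,\qquad x\in\mathbb R^D .$$
Training with the least squares loss and weight decay minimizes
$$\frac1{2N}\sum_{i=1}^N\big(f(x_i)-y_i\big)^2+\frac\lambda2\sum_j\big(a_j^2+|w_j|^2\big).\tag{1}$$
Two kinds of guarantees are classical. Norm-based bounds hold at every width, but in high dimension they decay only like $N^{-1/2}$ [2,3,4]. Parameter counting gives the rate $1/N$, but it requires the width to be restricted or selected [5].

Laakom, Raitoharju, Iosifidis and Gabbouj [1] proposed that generalization depends on how distinct the hidden features are. They proved a bound that decreases with the average $L_2$-distance between the units. Diversity enters that bound through an estimate of $\sup|f|$, so it affects the constant, while the rate stays $N^{-1/2}$ and the bound grows with the width.

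We show that diversity changes the rate. Let the target have $M$ units with output weights $v$, and let $\Delta$ be the smallest distance between two of its features. For a choice of $\lambda$ that uses neither $M$ nor $\Delta$, minimizers of (1) of any width at least $M$ satisfy, up to logarithms,
$$\mathbb E_x\big(f(x)-f^*(x)\big)^2\ \lesssim\ \frac{\sigma^2MD}{N\Delta^3}+|v|^2\Big(\frac{MD}{N}\Big)^3 .$$

**Our contributions:**

- Theorem 1 proves this bound for arbitrary signs, bounded biases, any $M$, and any sub-Gaussian input distribution perturbed by Gaussian noise. It also shows that the trained units concentrate on the true features.
- Theorem 2 gives a matching lower bound, including the factor $\Delta^{-3}$.
- Theorem 3 covers targets that are only close to a network.
- Theorem 4 proves exact recovery from noiseless data for every bias-free target with distinct features. Theorem 5 finds the threshold $M^{3/2}D$ for orthogonal features.

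**Outline of the paper:** Section 2 fixes the setting. Section 3 proves the two generalization theorems and relates them to earlier work. Section 4 contains the extensions, and Section 5 lists open problems.

## 2 Preliminaries

Write $\tilde x=(x,1)$. For $\theta=(w,b)$, put $\ell_\theta=\theta\cdot\tilde x$ and $\phi_\theta=(\ell_\theta)_+$. Since $\phi_\theta-\phi_{-\theta}$ is affine, we compare features by
$$d(\theta,\theta')=\min\{|\theta-\theta'|,\,|\theta+\theta'|\}.$$

**Assumption 1.** The samples are i.i.d., with $x=z+g$ and $y=f^*(x)+\xi$. Here $g\sim N(0,I_D)$ is independent of $z$, and $\mathbb E\exp((u\cdot z)^2/K^2)\le2$ for all unit $u$, where $K\ge1$. Moreover, $\mathbb E[e^{s\xi}\mid x]\le e^{\sigma^2s^2/2}$ for all $s$.

**Assumption 2.** $f^*=\sum_{m=1}^Mv_m\phi_{\theta^*_m}$, with $v_m\ne0$, $|w^*_m|=1$ and $|b^*_m|\le K$. For some $\Delta\in(0,1]$, we have $d(\theta^*_m,\theta^*_n)\ge\Delta$ whenever $m\ne n$.

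Constants $c,C>0$ depend only on $K$. We write $A\lesssim B$ if $A\le(C\log N)^CB$. In the theorems, $N\ge3$ and $Q=(C\log N)^C$ with $C$ sufficiently large. Their hypotheses imply that $N$ is large and that $M,D,1/\Delta\le N$.

The $L_2$-norm under the law of $x$ is $\|\cdot\|$. The empirical norm and inner product are $\|\cdot\|_N$ and $\langle\cdot,\cdot\rangle_N$. Assumption 1 gives $c|\theta|\le\|\ell_\theta\|\le C|\theta|$, so $d$ is equivalent to the $L_2$-distance between pre-activations, up to sign. We abbreviate
$$\ell^*_m=\ell_{\theta^*_m},\qquad V=\sum_m|v_m|,\qquad \nu=D/N,\qquad H=\sqrt{M/\Delta^3}.$$

A *network* is a finite sum $f=A+\sum_j\alpha_j\phi_{\theta_j}$ with $A$ affine and $|w_j|=1$. We associate with it
$$h=f-f^*,\qquad W=\sum_j|\alpha_j|,\qquad r_j=\min_md(\theta_j,\theta^*_m),\qquad J_\lambda(f)=\tfrac12\|f-y\|_N^2+\lambda W .$$
Since $a_j^2+|w_j|^2\ge2|a_j||w_j|$, with equality after rescaling, any minimizer of (1) of width at least $M$ satisfies $J_\lambda(f)\le J_\lambda(f^*)$. Our upper bounds use only this inequality.

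Besides the usual concentration, symmetrization and contraction inequalities [8], we use two facts.

- **(F1)** Thresholded ReLU networks of bounded depth with $P$ weights have VC dimension $O(P\log P)$ [6].
- **(F2)** With probability $1-\delta$, all sets $E$ in a class of VC dimension $k$ satisfy $\mathbb P(E)\le2\mathbb P_N(E)+4\big(k\log(2N+1)+\log(4/\delta)\big)/N$, where $\mathbb P_N$ is the empirical measure [7, Theorem 5.1].

**Lemma 1.** There is $L=C\sqrt{\log N}$ such that $\mathbb E[(e\cdot\tilde x)^4\mathbf 1\{|e\cdot\tilde x|>L\}]\le N^{-2}$ for all unit $e$, and the following holds with probability $1-N^{-10}$. For all unit $e$, all $m$ and all $r>0$,
$$\sum_i(e\cdot\tilde x_i)^2\mathbf 1\{|e\cdot\tilde x_i|>L\}\le CD,\qquad \#\{i:|\ell^*_m(x_i)|\le r\}\le C(Nr+\log N).$$
In particular, $|\tilde x_i|\le C\sqrt N$.

*Proof.* The moment bound holds because $\tilde x$ is sub-Gaussian. For a fixed index set $I$, we have $\mathbb E\exp(c\sum_{i\in I}(e\cdot\tilde x_i)^2)\le2^{|I|}$. A union bound over all $I$ and a $\frac12$-net of the sphere gives
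$$\sum_{i\in I}(e\cdot\tilde x_i)^2\le C'(D+|I|\log N)\quad\text{for all }I,e.$$
Take $I=\{i:|e\cdot\tilde x_i|>L\}$ and $L^2\ge2C'\log N$. Then $C'|I|\log N$ is at most half the left side, which proves the first inequality. The second is Chernoff's bound at dyadic $r\in[1/N,1]$, since $\ell^*_m(x)$ has density at most one. ∎

## 3 Distinct features give the parametric rate

In this section $N\ge QMD/\Delta^3$. The proof has three steps. We first show that a network close to $f^*$, with norm close to $V$, must place its units near the true features. We then bound its correlation with the noise. Finally, we pass from the empirical error to the population error.

The first step uses probes that respond to one feature only. They rest on the identity
$$\int\Psi''(t)\,(pt+Y)_+\,dt=|p|\,\Psi(-Y/p),\tag{2}$$
valid for rapidly decaying $\Psi\in C^2$. The right side is read as zero when $p=0$. Put $\kappa=10\sqrt{\log N}$ and $R_0=C_1\kappa/\Delta$, where $C_1$ is a large constant.

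**Lemma 2.** Let $R_0\le R\le N^3$. There are functions $q_1,\dots,q_M$ of $(z,g)$, orthogonal to all affine functions of $x$, with the following properties. For $|w|=1$, put $G_m(\theta)=\mathbb E[q_m\phi_\theta]$ and $d=d(\theta,\theta^*_m)$.

(a) $G_m(\theta)\ge1-C\kappa^2R^2d^2$ and $|G_m(\theta)|\le1-c\min(1,R^2d^2)$.

(b) $|G_m(\theta)|\le N^{-10}$ if $d\ge\Delta/2$.

(c) $\mathbb E(\sum_ms_mq_m)^2\le C\kappa^4MR^3$ for all signs $s_m$.

*Proof.* Fix $m$. Let $t=\ell^*_m(x)$, $\zeta=\ell^*_m(z)$ and $x^\circ=x-tw^*_m$. Given $(z,x^\circ)$, the law of $t$ is $N(\zeta,1)$. The event $E_m=\{|\zeta|\le3K\}$ has probability at least $0.9$, and we write $\mathbb E_m$ for expectation given $E_m$. With $\gamma$ the standard normal density, define
$$\Psi(t)=\cos(\kappa Rt)\,e^{-R^2t^2/2},\qquad q_m=\frac{\mathbf 1_{E_m}\Psi''(t)}{\mathbb P(E_m)\,\gamma(t-\zeta)} .$$
Then
$$|q_m|\le C\kappa^2R^2e^{-R^2t^2/4},\qquad \mathbb E[q_mF(z,x)]=\mathbb E_m\int\Psi''(t)F(z,x^\circ+tw^*_m)\,dt.\tag{3}$$
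So $q_m$ annihilates affine functions, and $G_m(-\theta)=G_m(\theta)$.

We may therefore write $w=pw^*_m+se$, with $p,s\ge0$ and $e$ a unit vector orthogonal to $w^*_m$. Put $\beta=b-pb^*_m$. Since $|b^*_m|\le K$, we have $cd\le s+|\beta|\le Cd$. By (2),
$$G_m(\theta)=p\,\mathbb E_m\Psi(Y/p),\qquad Y=\ell_\theta(x^\circ)=s\,e\cdot x+\beta .$$

(a) The lower bound is trivial if $d>1/R$. Otherwise it follows from $p\ge1-d^2$, $\mathbb E_mY^2\le Cd^2$ and $1-\Psi(u)\le\kappa^2R^2u^2$.

For the upper bound, note that $|G_m(\theta)|\le\mathbb E_me^{-R^2Y^2/2}$. With conditional probability at least $c$, we have $|e\cdot z|\le2K$, while $e\cdot g$ has the sign of $\beta$ and modulus at least $2K+1$. On this event $|Y|\ge s+|\beta|\ge cd$.

(b) Suppose first that $s\ge1/R$. We have $\Psi(u)=\mathbb E\cos((\kappa+g')Ru)$ for a standard normal $g'$. Given $z$, the variable $Y/p$ is normal with standard deviation at least $1/R$. Hence
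$$|G_m(\theta)|\le\mathbb Ee^{-(\kappa+g')^2/2}\le e^{-\kappa^2/4}.$$
If $s<1/R$, then $R|Y|\ge cC_1\kappa-1-|e\cdot x|$. For $C_1$ large this gives
$$\mathbb P(R|Y|<\kappa)\le e^{-\kappa^2},\tag{4}$$
and so $|G_m(\theta)|\le3e^{-\kappa^2/2}$.

(c) By (3), $\mathbb Eq_m^2\le C\kappa^4R^3$. For $n\ne m$, use the notation above with $\theta=\pm\theta^*_n$, so that $\ell_\theta(x)=pt+Y$.

If $s<1/R$, then $|q_mq_n|\le C\kappa^4R^4e^{-R^2Y^2/8}$. By (4), $\mathbb E|q_mq_n|\le C\kappa^4R^4e^{-\kappa^2/8}$.

Now let $s\ge1/R$. Given $z$, the variable $q_n$ is a function of $\ell_\theta(x)$ whose absolute integral is at most $C\kappa^2R$. Averaging (3) over $e\cdot g$ integrates this function against a translate of
$$k(y)=\int\Psi''(t)\,s^{-1}\gamma\big((y-pt)/s\big)\,dt .$$
At frequency $Ru$, the Fourier transform of $k$ has modulus at most
$$CRu^2\exp\big(-\tfrac12(p|u|-\kappa)^2-\tfrac12u^2\big)\le CRu^2e^{-\kappa^2/6-u^2/4}.$$
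Thus $\sup|k|\le CR^2e^{-\kappa^2/6}$.

In both cases $|\mathbb Eq_mq_n|\le C\kappa^4R^4N^{-12}$. Since $MR\le N^4$, (c) follows. ∎

Let $I_m=\{j:d(\theta_j,\theta^*_m)<\Delta/2\}$, and let $I_0$ contain the remaining indices. The misplacement of the units and the error in the output weights are measured by
$$S=\sum_j|\alpha_j|\min(1,r_j/\Delta)^{3/2},\qquad T=\sum_{m=1}^M\Big|\sum_{j\in I_m}\alpha_j-v_m\Big| .$$

**Lemma 3.** There is $\Gamma\lesssim1$ such that every network satisfies
$$\frac{S+T}{\Gamma}\le W-V+\Gamma H\|h\|+\frac{W+V}{N^2}.$$

*Proof.* Correlate $h$ with $\sum_m\operatorname{sign}(v_m)q_m$. Each $\theta_j$ is at distance less than $\Delta/2$ from at most one true feature. Lemma 2 and the Cauchy–Schwarz inequality therefore give
$$c\sum_j|\alpha_j|\min(1,R^2r_j^2)\le W-V+C\kappa^2\sqrt{MR^3}\,\|h\|+N^{-9}(W+V).$$
Average this over $R=2^kR_0\le N^3$, $k\ge0$, with probability weights proportional to $2^{-3k/2}$. If $r\ge2N^{-3}$, the first scale with $Rr\ge1$ has weight at least $c\min(1,R_0r)^{3/2}$. If $r<2N^{-3}$, then $(R_0r)^{3/2}\le3N^{-3}$. Hence $S_0=\sum_j|\alpha_j|\min(1,R_0r_j)^{3/2}$ satisfies
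$$cS_0\le W-V+C\kappa^2(\log N)\sqrt{MR_0^3}\,\|h\|+CN^{-3}(W+V).$$
Next take $R=R_0$ and $s_m=\operatorname{sign}(\sum_{j\in I_m}\alpha_j-v_m)$. The lower bound in Lemma 2(a) gives
$$T\le C\kappa^2S_0+C\kappa^2\sqrt{MR_0^3}\,\|h\|+N^{-9}(W+V).$$
Since $S\le S_0$, the last two inequalities prove the lemma. ∎

The exponent $3/2$ matches the size of the error made by linearizing a ReLU unit, as we show next. By changing $A$, we may flip the sign of any $\theta_j$. We do this so that $|\theta_j-\theta^*_m|=r_j$ for $j\in I_m$, and $b_j\le0$ for $j\in I_0$. For $j\in I_m$, put $\delta_j=\theta_j-\theta^*_m$ and
$$\rho_j=\phi_{\theta_j}-\mathbf 1\{\ell^*_m>0\}\,\ell_{\theta_j}=\big(-\operatorname{sign}(\ell^*_m)\,\delta_j\cdot\tilde x-|\ell^*_m|\big)_+ ,\tag{5}$$
with $\operatorname{sign}(0)=-1$. For $j\in I_0$, put $\rho_j=\phi_{\theta_j}$, which is at most $|w_j\cdot x|$.

**Lemma 4.** There is $\Gamma\lesssim1$ such that, with probability $1-N^{-2}$, every network satisfies
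$$|\langle\xi,h\rangle_N|\le\lambda_0\big(\sqrt M\,\|h\|_N+S+\nu^{3/2}W\big),\qquad\lambda_0=\Gamma\sigma\sqrt\nu .$$

*Proof.* Condition on inputs for which Lemma 1 holds, and let $j\in I_m$. Where $|\delta_j\cdot\tilde x|\le Lr_j$, the function $\rho_j$ is at most $Lr_j$ and vanishes unless $|\ell^*_m|\le Lr_j$. The other sample points contribute at most $Cr_j^2\nu$ to $\|\rho_j\|_N^2$. Hence
$$\|\rho_j\|_N\lesssim r_j^{3/2}+r_j\sqrt\nu\lesssim r_j^{3/2}+\nu^{3/2}.$$
For $j\in I_0$, we have $\|\rho_j\|_N\lesssim1$. Therefore $\sum_j|\alpha_j|\|\rho_j\|_N\lesssim S+\nu^{3/2}W$.

Let $\Pi$ be the orthogonal projection in $\mathbb R^N$ onto the span of the affine functions and their products with the indicators $\mathbf 1\{\ell^*_m>0\}$. Its rank is at most $(M+1)(D+1)$, and its range contains $h-\sum_j\alpha_j\rho_j$. Thus
$$\langle\xi,h\rangle_N=\langle\Pi\xi,h\rangle_N+\sum_j\alpha_j\langle(I-\Pi)\xi,\rho_j\rangle_N .$$
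With probability $1-N^{-3}$, we have $\|\Pi\xi\|_N\lesssim\sigma\sqrt{M\nu}$ and $\|\xi\|_N\le C\sigma$.

For a fixed parameter, $\langle(I-\Pi)\xi,\rho\rangle_N$ is sub-Gaussian with scale $\sigma\|\rho\|_N/\sqrt N$. Units of $I_0$ with $b<-C\sqrt N$ vanish on the sample. The rest of the $M+1$ parameter regions has an $N^{-3}$-net of size $N^{CD}$, and on each region $\rho(x_i)$ is $C\sqrt N$-Lipschitz in the parameter. A union bound gives, uniformly,
$$|\langle(I-\Pi)\xi,\rho\rangle_N|\lesssim\sigma\sqrt\nu\,(\|\rho\|_N+\nu^{3/2}).\qquad∎$$

For the last step, let $\mathcal D$ consist of the functions $(\phi_\theta-\phi_{\theta'})/|\theta-\theta'|$ with $\theta\ne\theta'$ in $\mathbb R^{D+1}$. Each is bounded in modulus by $|e\cdot\tilde x|$ for some unit $e$.

**Lemma 5.** With probability $1-N^{-2}$, every finite sum $F=\sum_kc_k\psi_k$ with $\psi_k\in\mathcal D$ satisfies
$$\|F\|^2\lesssim\|F\|_N^2+\nu\Big(\sum_k|c_k|\Big)^2 .$$

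*Proof.* Normalize $\sum_k|c_k|=1$ and clip every $\psi_k$ to $[-L,L]$. By Lemma 1, this changes $F$ by at most $C\sqrt\nu$ in both norms. So it suffices to treat the clipped sum, which we still call $F$.

Fix a dyadic $\tau\in[N^{-1/2},L]$. Draw $n=\lceil CL^2\tau^{-2}\log N\rceil$ indices independently, with probabilities $|c_k|$. Let $F_\tau$ be the average of the corresponding clipped functions, multiplied by the signs of the $c_k$. By Hoeffding's inequality, $|F_\tau(x)-F(x)|>\tau/4$ has probability at most $N^{-3}$ for each $x$. Some realization is therefore within $\tau/4$ of $F$ at every sample point, and also outside a set of probability $2N^{-3}$.

By (F1), all possible sets $\{|F_\tau|\ge3\tau/4\}$ lie in one class of VC dimension $\lesssim D/\tau^2$. By (F2), simultaneously for all $F$ and $\tau$,
$$\tau^2\,\mathbb P(|F|\ge\tau)\lesssim\tau^2\,\mathbb P_N(|F|\ge\tau/2)+\nu .$$
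Sum over $\tau$. Values of $|F|$ below $2N^{-1/2}$ contribute at most $4/N$ to $\|F\|^2$. ∎

We can now prove the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $N\ge QMD/\Delta^3$. With probability at least $1-1/N$, the following holds for every positive $\lambda\ge Q\sigma\sqrt{D/N}$. Every network, of any width, with $J_\lambda(f)\le J_\lambda(f^*)$ satisfies
$$\|f-f^*\|^2\le Q\mathcal E^2,\qquad\text{where}\quad\mathcal E^2=\frac{\lambda^2M}{\Delta^3}+\frac{V^2M^2D^3}{N^3}.$$
Moreover, $\sum_j|\alpha_j|\min(r_j,\Delta)^{3/2}\le Q\sqrt M\,\mathcal E$.

*Proof.* Fix one $\Gamma\ge1$ for Lemmas 3 and 4. We may assume $\lambda\ge16\Gamma\lambda_0$. We use only the following consequence of $J_\lambda(f)\le J_\lambda(f^*)$:
$$\tfrac14\|h\|_N^2+\lambda(W-V)\le\langle\xi,h\rangle_N+\lambda^2H^2.\tag{6}$$
By Lemma 4,
$$\tfrac18\|h\|_N^2+\lambda(W-V)\le2\lambda^2H^2+\lambda_0S+\lambda_0\nu^{3/2}W.$$
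Since $S\le W$, this gives $W\le2V+4\lambda H^2$. Adding $\lambda$ times the inequality of Lemma 3 absorbs $\lambda_0S$, and yields
$$\|h\|_N^2\lesssim\lambda X,\qquad S+T\lesssim X,\qquad X:=H\|h\|+\lambda H^2+\nu^{3/2}V.\tag{7}$$

To apply Lemma 5, write
$$h=A+\sum_{m=1}^M\Big(\sum_{j\in I_m}\alpha_j-v_m\Big)\phi_{\theta^*_m}+\sum_{m=1}^M\sum_{j\in I_m}\alpha_j(\phi_{\theta_j}-\phi_{\theta^*_m})+\sum_{j\in I_0}\alpha_j\phi_{\theta_j}.$$
All terms are multiples of elements of $\mathcal D$. For $j\in I_0$ take $\theta'=(0,b_j)$, and for $A$ take $\theta'=-\theta$. The non-affine terms have total coefficient at most $B_0=C(S+T)+\sum_{j\notin I_0}|\alpha_j|r_j$. Since $\|A\|\le\|h\|+CB_0$, the total coefficient of $h$ is $B\le C(\|h\|+B_0)$.

Let $1\le Q_0\le Q$ be a parameter, and put $\varrho=Q_0M\nu\le\Delta^3$. The inequality $r\le\varrho+\varrho^{-1/2}r^{3/2}$ and (7) give $B\lesssim\varrho W+\varrho^{-1/2}\Delta^{3/2}X$. By Lemma 5 and $\nu H^2\le1$,
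$$\|h\|^2\lesssim\lambda X+\frac{X^2}{Q_0H^2}+\nu\varrho^2W^2\lesssim\lambda H\|h\|+\frac{\|h\|^2}{Q_0}+\lambda^2H^2+Q_0^2M^2\nu^3V^2 .$$
The implicit factor does not depend on $Q_0$. Choosing $Q_0$ equal to twice that factor gives $\|h\|\lesssim\mathcal E$. Then (7) gives $\Delta^{3/2}S\lesssim\sqrt M\,\mathcal E$, which is the second claim. ∎

The choice $\lambda=Q\sigma\sqrt{D/N}$, together with $V^2\le M|v|^2$, gives the bound in the introduction. For constant $\Delta$, its leading term is optimal up to logarithms. Indeed, with Gaussian noise, the networks of width $M$ near $f^*$ form a regular model of dimension $M(D+1)$. By the local asymptotic minimax theorem [9, Theorem 8.11], no estimator has local worst-case risk below $(1-o(1))\sigma^2M(D+1)/N$ as $N\to\infty$.

The dependence on $\Delta$ is also sharp.

**Theorem 2.** Let $z=0$, let $M\le3D$ be a multiple of six, and let $N\ge QMD/\Delta^3$. Let $\lambda_1\ge Q\sigma\sqrt{D/N}$ be positive. There is a target satisfying Assumption 2 for which the following holds with probability at least $0.9$. For every $\lambda\ge\lambda_1$, every network with $J_\lambda(f)\le J_\lambda(0)$, and so every minimizer of (1), satisfies
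$$\|f-f^*\|^2\ge\frac{\lambda_1^2M}{Q\Delta^3}.$$

*Proof.* The function $(\Delta-|t|)_+$ equals $(t+\Delta)_+-2t_++(t-\Delta)_+$. Take
$$f^*(x)=\frac{\lambda_1}{40\Delta^3}\sum_{l=1}^{M/3}(-1)^l\big(\Delta-|e_l\cdot x|\big)_+ .$$
Then $V=\lambda_1H^2/30$. The summands are independent and their means cancel, so $\|f^*\|^2\le\lambda_1V/160$. With probability $0.95$, we have $\|f^*\|_N^2\le\lambda_1V/8$. Also $\lambda_0^2M\le\lambda_1V/8$, because $\lambda_1\ge16\lambda_0$.

The hypothesis on $f$ reads
$$\tfrac12\|h\|_N^2+\lambda W\le\langle\xi,h\rangle_N+\tfrac12\|f^*\|_N^2+\langle\xi,f^*\rangle_N .$$
Lemma 4, applied to $f$ and to the zero network, gives
$$(\lambda-2\lambda_0)W\le\|f^*\|_N^2+\lambda_0^2M\le\lambda_1V/4 .$$
Thus $W\le V/2$. Lemma 3 now gives $\Gamma H\|h\|\ge V/4$, that is, $\|h\|\ge\lambda_1H/(120\Gamma)$. ∎

For this target and $\lambda=\lambda_1$, the first term of $\mathcal E^2$ dominates, so Theorems 1 and 2 match up to logarithms. The error is then of order $\lambda V$, the classical norm-based rate. The average distance between the features is of order one for every $\Delta$, so it is the minimum distance that governs the rate.

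### Connection to prior studies

Three earlier works on networks are closest to ours.

- Akiyama and Suzuki [10] recover targets with orthogonal features from polynomially many noiseless samples.
- Wang, Hua, Candès and Pilanci [11] give a deterministic condition for exact recovery and verify it in special cases with few planted units.
- Zhou and Ge [12] construct dual certificates for separated features under the Gaussian population loss.

To our knowledge, no width-independent rate $\sigma^2MD/N$ was known for (1) in general dimension.

Dual certificates and the division into near and far atoms come from super-resolution [13,14,15], where the features depend smoothly on their parameters. For $D=1$, problem (1) is a form of trend filtering, for which fast rates under a spacing condition are known [16,17]. Certificates with a cusp of order $3/2$ appear in that setting in the work of Ortelli and van de Geer [17]. The projection in Lemma 4 follows [18]. Lemma 5 applies Maurey's sampling level by level, as in [19].

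The new ingredient in Theorem 1 is Lemma 2. Oscillating probes along the normals to a feature's hyperplane isolate that feature at a logarithmic cost, whatever the dimension and the number of other features.

Our results are statistical. Polynomial-time algorithms are now known for bias-free networks with positive output weights under Gaussian inputs [20,21]. Learning general networks is hard under lattice assumptions [22].

## 4 Extensions

### 4.1 Targets that are not networks

**Theorem 3.** Let $y=f_0(x)+\xi$ in Assumption 1, and let $f^*$ satisfy Assumption 2 with $\|f^*-f_0\|\le\sigma$. Fix $N$ and $\lambda$ as in Theorem 1. With probability at least $0.9$, every network with $J_\lambda(f)\le J_\lambda(f^*)$ satisfies
$$\|f-f_0\|^2\lesssim\|f^*-f_0\|^2+\mathcal E^2 .$$

*Proof.* If $\lambda^2H^2<20\|f^*-f_0\|^2$, decrease $\Delta$ until equality holds. The condition $Q\nu H^2\le1$ persists, because $\lambda^2\ge Q^2\sigma^2\nu$. With probability $0.95$, we then have $\|f^*-f_0\|_N^2\le\lambda^2H^2$. Since $\frac14\|h\|_N^2\le\frac12\|f-f_0\|_N^2+\frac12\|f^*-f_0\|_N^2$, inequality (6) holds, and the proof of Theorem 1 applies. ∎

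### 4.2 Exact recovery

For the rest of this section, $\sigma=0$ and all networks are bias-free, as in [1]. Thus $b^*_m=0$ and $f=\sum_j\alpha_j(w_j\cdot x)_+$. We say that *recovery is exact* if every such network that interpolates the sample with $W\le V$ equals $f^*$ and has $r_j=0$ whenever $\alpha_j\ne0$. This covers all minimum-norm interpolants.

Assign each unit, after a sign flip, to its nearest true feature. Define $\rho_j$ by (5) for every $j$. Then, for some vectors $u_0,\dots,u_M$,
$$h=h_0+\sum_j\alpha_j\rho_j,\qquad h_0=u_0\cdot x+\sum_{m=1}^M\mathbf 1\{\ell^*_m>0\}\,u_m\cdot x .$$
For $1/N\le\eta\le1$, let $\Omega=\{x:|\ell^*_m(x)|\ge\eta\text{ for all }m\}$. On $\Omega$ we have $\rho_j\le(\delta_j\cdot x)^2/\eta$. Put
$$B_1=\sum_{m=0}^M|u_m|,\qquad B_2=\sum_j|\alpha_j|r_j^2,\qquad B_3=\sum_j|\alpha_j|\,\|\rho_j\mathbf 1_\Omega\|,\qquad\|F\|_\Omega=\mathbb E\big[|F|\mathbf 1_\Omega\big].$$

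**Lemma 6.** With probability at least $0.9$, every interpolating network satisfies
$$\|h\|_\Omega\lesssim\sqrt\nu\,(B_1+B_3)+\nu B_2/\eta .$$

*Proof.* Define $\bar\rho_j\le\rho_j$ by clipping $\delta_j\cdot x$ to $[-Lr_j,Lr_j]$ in (5). On $\Omega$, the difference is at most $\eta^{-1}(\delta_j\cdot x)^2\mathbf 1\{|\delta_j\cdot x|>Lr_j\}$. By Lemma 1, the replacement changes the mean and the empirical mean of $|h|\mathbf 1_\Omega$ by at most $C\nu B_2/\eta$.

A function $\bar\rho\mathbf 1_\Omega$ is bounded by $Lr$, and it vanishes unless $r>\eta/L$. Let $\epsilon_i$ be random signs. Apply Bernstein's inequality on an $N^{-5}$-net of the parameters with $r>\eta/L$. Except with probability $2N^{-10}$, this gives uniformly
$$|\langle\epsilon,\bar\rho\mathbf 1_\Omega\rangle_N|\lesssim\sqrt\nu\,\|\rho\mathbf 1_\Omega\|+\nu r\lesssim\sqrt\nu\,\|\rho\mathbf 1_\Omega\|+\nu r^2/\eta .$$
Divide each $\bar\rho\mathbf 1_\Omega$ by the last expression. The quotients are bounded by $L^2N$, so their class has expected Rademacher complexity $\lesssim1$. By sub-Gaussianity, the same holds for the functions $\nu^{-1/2}\mathbf 1_\Omega\,e\cdot x$ and $\nu^{-1/2}\mathbf 1_\Omega\mathbf 1\{\ell^*_m>0\}\,e\cdot x$ with $|e|=1$.

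The bound passes to the absolute convex hull of all these functions, and by contraction to the absolute values of its members. Symmetrization and Markov's inequality finish the proof, since $h$ vanishes on the sample. ∎

We now use flat probes. Let $\chi(s)=10s^3-15s^4+6s^5$ on $[0,1]$, extended by constants, and put $\Psi_b(t)=1-\chi(2|t|/b-1)$. This $C^2$ function equals one on $[-b/2,b/2]$ and vanishes outside $[-b,b]$. We have $|\Psi_b''|\le C/b^2$, and $\chi(s)\ge s^3$ on $[0,1]$.

**Theorem 4.** Under Assumptions 1 and 2, if $N\ge QD(M/\Delta)^C$, then recovery is exact with probability at least $0.9$.

*Proof.* Put $\tau=c\Delta/M$ with $c$ small, and $\eta=\tau^7$. In the notation of Lemma 2, let $E'_m$ be the intersection of $E_m$ with the event that $|w^*_n\cdot x^\circ|\ge\tau$ for all $n\ne m$. Each $w^*_n\cdot x^\circ$ has density at most $C/\Delta$, so $\mathbb P(E'_m)\ge1/2$. Write $\mathbb E'_m$ for expectation given $E'_m$. On this event, the points $x^\circ+tw^*_m$ with $\eta\le|t|\le2\eta$ lie in $\Omega$. Hence
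$$\mathbb E'_m\int_{\eta\le|t|\le2\eta}|F(x^\circ+tw^*_m)|\,dt\le C\|F\|_\Omega .\tag{8}$$

Let $\Lambda_m(F)=\mathbb E'_m\int\Psi_{2\eta}''(t)F(x^\circ+tw^*_m)\,dt$. Suppose that $w$ is assigned to $w^*_n$ and lies at distance $r$ from it. By (2), $0\le\Lambda_n(\phi_w)\le1-r^2/2$, with value one when $r=0$.

For $m\ne n$, (2) gives $0\le\Lambda_m(\phi_w)\le\mathbb P(|w\cdot x^\circ|\le2\eta\mid E'_m)$. This probability is at most $C\eta/\Delta$, because $d(w,w^*_m)\ge\Delta/2$. It is also at most $Cr^4/\tau^4$, because the event forces $|(w-w^*_n)\cdot x^\circ|\ge\tau/2$. The geometric mean of the two bounds is at most $C\tau r^2\le r^2/(4M)$. Therefore
$$\sum_m\operatorname{sign}(v_m)\Lambda_m(h)\le W-V-B_2/4 .$$
If $W\le V$, then (8) gives $B_2\le\tau^{-C}\|h\|_\Omega$. Since $B_3\le CB_2/\eta$, bounds of the same form hold for $B_3$ and $\|h_0\|_\Omega$.

On each segment in (8), $h_0$ is affine on either side of $t=0$. The two affine functions differ by $u_m\cdot x^\circ+t\,u_m\cdot w^*_m$. Thus
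$$\mathbb E'_m|u_m\cdot x^\circ|+|u_m\cdot w^*_m|\le C\eta^{-2}\|h_0\|_\Omega .$$
The left side is at least $c|u_m|$, by Gaussian anti-concentration. Likewise, $\mathbb P(\Omega)\ge1/2$ gives $c|u_0|\le\|u_0\cdot x\|_\Omega\le\|h_0\|_\Omega+C\sum_{m\ge1}|u_m|$.

Altogether, $B_1+B_2+B_3\le\tau^{-C}\|h\|_\Omega$. Lemma 6 gives $\|h\|_\Omega\lesssim\tau^{-C}\sqrt\nu\,\|h\|_\Omega$. For the stated $N$ this forces $\|h\|_\Omega=0$, and so $B_1=B_2=0$. ∎

### 4.3 The threshold for orthogonal features

Compressed sensing suggests that about $MD$ samples should suffice for exact recovery. This is false.

**Theorem 5.** Let $z=0$, and let $w^*_1,\dots,w^*_M$ be orthonormal.

(i) If $N\ge QM^{3/2}D$, then recovery is exact with probability at least $0.9$.

(ii) Let $M\le D/2$ be even, $v_m=(-1)^m$, and $D\le N\le M^{3/2}D/Q$. Then, with probability at least $0.9$, some interpolating network has $W<V$.

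*Proof.* By rotation, assume $w^*_m=e_m$. Write $t_m=e_m\cdot x$.

**(i)** Let $c_0$ be a small constant and $\eta=c_0/(8M)$, so that $\mathbb P(\Omega)\ge1/2$. Let $\mathbb E'$ denote expectation given $\Omega$. Under this law the coordinates are independent and symmetric, with variance at least one. The density $\gamma'$ of $t_m$ lies between $c$ and $C$ on $\eta\le|t|\le1$.

Put $Z=\mathbb E'|h|+N^{-10}(\mathbb E'h^2)^{1/2}$, $k=20\log N$ and $\|q\|_k=(\mathbb E'|q|^k)^{1/k}$. Splitting at $|q|=3\|q\|_k$ shows that, for every $q$,
$$|\mathbb E'[qh]|\le3\|q\|_kZ.\tag{9}$$

We use probes $q_m=\omega_m\Psi''(t_m)/\gamma'(t_m)$. Here $|\Psi|\le1$, $\Psi$ is supported in $[-c_0,c_0]$, and $\Psi''=0$ on $[-\eta,\eta]$. The factor $\omega_m$ is a sign, or a unit linear form not involving $t_m$. Such a probe annihilates every function that is affine in $t_m$.

Let $w$ be assigned to $e_n$, at distance $r$. Put $p_m=w\cdot e_m$ and $Y_m=w\cdot x-p_mt_m$. For $m\ne n$ we have $p_m^2\le1/2$, so $Y_m$ has variance at least $1/2$ before conditioning. By (2),
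$$\sum_{m\ne n}|\mathbb E'[q_m\rho]|=\sum_{m\ne n}|\mathbb E'[q_m\phi_w]|\le2\sum_{m\ne n}|p_m|\,\mathbb E\big[|\omega_m|\mathbf 1\{|Y_m|\le c_0|p_m|\}\big]\le Cc_0r^2 .\tag{10}$$
Fix $c_0$ so that $Cc_0\le1/4$.

*Bounding $B_2$.* Take $\omega_m=\operatorname{sign}(v_m)$ and $\Psi=\Psi_b$, for $b=2\eta,4\eta,\dots$ up to $c_0$. The $q_m$ are independent and centered, with variance at most $Cb^{-3}$ and modulus at most $Cb^{-2}\le C\sqrt M\,b^{-3/2}$. Bernstein's inequality gives $\|\sum_mq_m\|_k\lesssim\sqrt M\,b^{-3/2}$.

Let $\pi_b(w)=p_n\mathbb E'[1-\Psi_b(Y_n/p_n)]$, so that $|\mathbb E'[q_n\phi_w]|=1-r^2/2-\pi_b(w)$. If $W\le V$, then (9) and (10) give
$$\sum_j|\alpha_j|\big(r_j^2/4+\pi_b(w_j)\big)\lesssim\sqrt M\,b^{-3/2}Z.\tag{11}$$
The largest $b$ gives $B_2\lesssim\sqrt MZ$.

*Bounding $B_3$.* If $r>c_0$, then $\|\rho\|\le Cr^2$. Otherwise $Y=Y_n/p_n$ has standard deviation between $r$ and $2r$ before conditioning. Integrating over $t_n$ gives $\mathbb E'\rho^2\le C\,\mathbb E'(|Y|-\eta)_+^3$. There are two cases.

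- If $r\ge8\eta$, the scale $b\in(r/8,r/4]$ has $\pi_b\ge c$. Hence $\|\rho\mathbf 1_\Omega\|\le Cr^{3/2}\le Cb^{3/2}\pi_b$.
- If $r<8\eta$, bound $(|Y|-\eta)_+^3$ by $(2Lr)^3(1-\Psi_{2\eta}(Y))$ where $|Y|\le2Lr$, and by $Y^4/\eta$ elsewhere. This gives $\mathbb E'\rho^2\lesssim r^3\pi_{2\eta}+r^4$. By the AM–GM inequality, $\|\rho\mathbf 1_\Omega\|\lesssim\eta^{-1/4}(r^2+\eta^{3/2}\pi_{2\eta})$.

Summing (11) over the scales, we obtain $B_3\lesssim M^{3/4}Z$.

*Bounding $B_1$.* Let $b$ be the largest scale, and let $u_m^\perp$ be the component of $u_m$ orthogonal to $e_m$. We use two more families of probes.

- For $\Psi=\Psi_b$ and $\omega_m=\operatorname{sign}(u_m\cdot e_m)$, we have $\mathbb E'[q_mh_0]=|u_m\cdot e_m|$.
- For $\Psi(t)=-t\Psi_b(t)$ and $\omega_m=u_m^\perp\cdot x/|u_m^\perp|$, we have $\mathbb E'[q_mh_0]\ge|u_m^\perp|$. Indices with $u_m^\perp=0$ are omitted.

Both families satisfy $\|\sum_mq_m\|_k\lesssim\sqrt M$. For the second, split each $\omega_m$ into the coordinates before and after $m$. This writes the sum as a forward and a backward martingale, each with $M$ increments of $L_k$-norm $\lesssim1$, and Burkholder's inequality applies.

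Both families also satisfy $\sum_m|\mathbb E'[q_m\rho]|\le Cr^2$. This follows from (10) and from $\mathbb E'[|\omega_n|\rho]\le Cr^2$, which is again obtained by integrating over $t_n$. By (9), $\sum_{m\ge1}|u_m|\lesssim\sqrt MZ+B_2$. Finally, $c|u_0|\le\mathbb E'|h|+C\sum_{m\ge1}|u_m|+CB_2$. Hence $B_1\lesssim\sqrt MZ$.

*Conclusion.* We have $(\mathbb E'h^2)^{1/2}\le C(B_1+B_3)\lesssim M^{3/4}Z$, so $Z\le2\mathbb E'|h|$. Lemma 6 gives
$$Z\lesssim\big(\sqrt\nu\,M^{3/4}+\nu M^{3/2}\big)Z .$$
For $N\ge QM^{3/2}D$ this forces $Z=0$, and so $B_1=B_2=0$.

**(ii)** We split true units so as to alter one label at a time. Write $t_{im}=e_m\cdot x_i$. Let $m(i)$ minimize $|t_{im}|$ among the indices with $v_m=\operatorname{sign}(y_i)$, and call the minimum $s_i$. Let $P_m=\{l:|t_{lm}|\le D/(10N)\}$. The hypotheses imply $D\ge M\ge Q^{2/3}$. With probability $0.95$, for all $i$ and $m$,
$$|y_i|\le C\sqrt{M\log N},\qquad0<s_i\le\frac{C\log N}M,\qquad|P_m|\le\frac D4 .$$

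Condition on the first $M$ coordinates of the inputs, and let $x_i'$ consist of the others. Let $n_i$ be the component of $x'_i$ orthogonal to all $x'_l$ with $l\in P_{m(i)}\setminus\{i\}$. With probability $0.95$, we have $|n_i|^2\ge D/8$ and $|n_i\cdot x'_l|\le C|n_i|\sqrt{\log N}$ for all $l\ne i$.

Put $\delta_i=2s_in_i/|n_i|^2$, viewed as a vector in $\mathbb R^D$. Then $\delta_i\cdot x_i=2s_i$ and $|\delta_i|^2\le32s_i^2/D$. For $l\in P_{m(i)}\setminus\{i\}$ we have $\delta_i\cdot x_l=0$. For the other $l\ne i$, the bound $N\le MD^{3/2}/Q$ gives
$$|\delta_i\cdot x_l|\le\frac{C(\log N)^{3/2}}{M\sqrt D}\le\frac D{10N}\le|t_{l,m(i)}| .$$
So, with $m=m(i)$, the function
$$F_i=\tfrac12\phi_{e_m+\delta_i}+\tfrac12\phi_{e_m-\delta_i}-\phi_{e_m}=\tfrac12\big(|\delta_i\cdot x|-|t_m|\big)_+$$
equals $s_i/2$ at $x_i$ and vanishes at all other sample points.

The network $f=(1-\varepsilon)f^*+\varepsilon\sum_i(2y_i/s_i)F_i$ therefore interpolates. For small $\varepsilon>0$, the coefficient of each $\phi_{e_m}$ keeps its sign, and
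$$W=(1-\varepsilon)M+\varepsilon\sum_i\frac{2|y_i|}{s_i}\Big(\sqrt{1+|\delta_i|^2}-1\Big)\le M-\varepsilon\Big(M-\frac{CN(\log N)^{3/2}}{D\sqrt M}\Big)<M.\qquad∎$$

## 5 Discussion and open problems

Distinctness of the target's features lets weight decay attain the accuracy of a correctly sized model at any width, and the cost of losing distinctness is $\Delta^{-3}$. The trained network inherits the diversity of the target: its weight concentrates near the $M$ true features, however many units are available.

We have not optimized the logarithms or the dependence on $K$. Three questions remain. The first arises because Theorem 2 covers only penalties above the noise level.

**Open Problem 1.** Can a smaller penalty, which partly fits the noise, avoid the loss caused by nearly redundant features?

Theorem 5 shows that the exponent of $M$ in Theorem 4 is at least $3/2$, but the matching upper bound uses independent pre-activations.

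**Open Problem 2.** For constant $\Delta$, do $M^{3/2}D$ samples, up to logarithms, suffice for exact recovery of every target?

Our upper bounds apply to any training method that reaches the objective value of the target. They do not show that gradient descent reaches it.

**Open Problem 3.** For which targets with distinct features does gradient descent reach this value in polynomial time?
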